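# EXISTENCE OF OPTIMAL CONTROLS WITH NONCONVEX SPARSITY COSTS FOR THE HEAT EQUATION UNDER MIXED CONTROL-STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A tracking problem is studied for the linear heat equation with distributed control and homogeneous Neumann and initial data. Sparsity is promoted by the measure of the support of the control, by $\int|u|^p$ with $0<p<1$, or by a related nonconvex cost. The control obeys constant box constraints that admit the value zero and mixed constraints $u_c+\theta y\le u\le u_d+\theta y$ with constants $u_c<0<u_d$. We show that the problem is solvable for every target if and only if $\theta>0$ and the bounds satisfy explicit inequalities. In that case convex relaxation is exact, and optimal controls are bang-off-bang wherever they may be switched off. If, in addition, the target is sufficiently integrable, the indicator of the support has almost one spatial derivative in $L^1$, locally where zero lies strictly between the mixed bounds. The proofs use no Lagrange multipliers and no assumption on active sets.

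*2020 Mathematics Subject Classification.* Primary: 49J20, 49J45; Secondary: 49J30, 49N60.

*Key words and phrases.* Heat equation, sparse control, $L^0$ cost, mixed control-state constraints, existence without convexity.

## 1. Introduction

Let $\Omega\subset\mathbb R^N$, $N\ge1$, be a bounded Lipschitz domain with boundary $\Gamma$, and let $Q=\Omega\times(0,T)$. Our problem, called (P), is

$$\min J(u):=\iint_Q\Big(\frac12|y-y_Q|^2+g(u)\Big)\,dx\,dt,\tag{1.1}$$

where $y$ solves

$$\partial_ty-\Delta y=u\ \text{ in }Q,\qquad \partial_ny=0\ \text{ on }\Gamma\times(0,T),\qquad y(\cdot,0)=0,\tag{1.2}$$

and, almost everywhere in $Q$,

$$u_a\le u\le u_b,\tag{1.3}$$
$$u_c+\theta y\le u\le u_d+\theta y.\tag{1.4}$$

The target $y_Q$ belongs to $L^2(Q)$. The numbers $\theta$ and $u_c<0<u_d$ are real, and $-\infty\le u_a\le0<u_b\le\infty$. The model cost is

$$g(s)=\frac\nu2s^2+\kappa|s|^p,\qquad \nu\ge0,\quad\kappa>0,\quad0\le p<1,\tag{1.5}$$

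with $|0|^0:=0$. For $p=0$, it charges the measure of $\{u\ne0\}$. The following assumption is in force throughout.

**Assumption 1.1.** The function $g:\mathbb R\to[0,\infty)$ is lower semicontinuous, $g(0)=0$, and $g(\lambda s)\le g(s)$ for $0\le\lambda\le1$. It is of class $C^2$ outside a finite set $Z\ni0$.

We call $g$ a *sparsity cost* if, moreover, it is even and not convex, $Z=\{0\}$, and on $(0,\infty)$ the function $g$ is positive and $g''$ is nondecreasing. Then $s_0$ denotes the least minimizer of $g(s)/s$ on $(0,\infty)$, with $s_0=\infty$ if there is none. The function (1.5) is a sparsity cost with $s_0=(2\kappa(1-p)/\nu)^{1/(2-p)}$.

Casas and Tröltzsch [2] combined sparse control with mixed constraints for the convex exponent $p=1$, with $\theta=1$ and three of the four bounds. Their duality method does not yield multipliers for all four bounds. These were obtained in [3] under a condition on the almost active sets.

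The $L^1$-norm is only a convex substitute for the size of the support. For $p<1$, weak lower semicontinuity is lost and existence itself is in question. Without mixed constraints, existence is known after adding a term that provides compactness, or if the solution of the convexified problem happens to avoid the values at which $g$ has been modified. We refer to Ito and Kunisch [8], Wachsmuth [15], and Casas and Wachsmuth [4]. The latter property depends on the target and can fail.

We show that mixed constraints can remove this obstruction, and we determine exactly when they do. By Theorem 3.5, problem (P) with a sparsity cost is solvable for every $y_Q$ if and only if

$$\begin{aligned}&\theta>0,\\ &\min\{u_d-u_c,\ u_de^{\theta T}\}\le\min\{u_b,\ s_0\},\\ &\min\{u_d-u_c,\ |u_c|e^{\theta T}\}\le\min\{|u_a|,\ s_0\}\quad\text{or}\quad u_a=0.\end{aligned}\tag{1.6}$$

For instance, let $u_c+y\le u\le u_d+y$ be the only constraints and let $g(s)=\kappa|s|^p$, $0\le p<1$. Then a solution exists for all $T$, $\kappa$ and $y_Q$. We know of no earlier existence theorem for these costs, with control and observation on the same cylinder, that covers all targets without a term providing compactness. Corollary 3.2 treats further nonconvex costs, and Theorem 3.7 describes the optimal controls and their supports.

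The role of $\theta$ is easy to see for $g(s)=\kappa|s|^0$. Where $u\ge0$, the value zero is admissible and $u_d+\theta y$ is the effective upper bound, the convexified cost is $\kappa u/(u_d+\theta y)$. If $u_d+\theta y$ is uniformly positive and $\theta\neq0$, then (1.2) gives

$$\iint_Q\frac{u}{u_d+\theta y}=\frac1\theta\int_\Omega\log\Big(1+\frac{\theta y(T)}{u_d}\Big)-\theta\iint_Q\frac{|\nabla y|^2}{(u_d+\theta y)^2}.$$

For $\theta>0$, the last term is concave at small spatial scales, where it outweighs the tracking term.

Proving that a relaxed solution is an ordinary one is a classical route to existence; for parabolic equations see Lou [10]. The idea of excluding intermediate control values by second variations at small scales is taken from the work on bilinear control by Mazari, Nadin and Privat [11] and Mazari-Fouquer [12]. These papers are the closest to ours in method. They treat monotone objectives without state constraints. For the elliptic case, regularity of the optimal sets was recently proved by Ferreri, Mazari-Fouquer and Prunier [6].

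Two difficulties have to be overcome here. First, the tracking term is not monotone. The sign of the second variation comes instead from the angle between the graph of $g$ and a supporting chord that ends on a mixed bound.

Second, the problem contains hidden state constraints. The four bounds imply $u_a-u_d\le\theta y\le u_b-u_c$, and the control can vanish only if $-u_d\le\theta y\le-u_c$. For $p=0$, the relaxed integrand even jumps at the latter levels. We therefore construct perturbations, supported in a prescribed measurable set, whose states are so small outside a given cube that a first order penalty there is dominated by a second order gain. This is Theorem 5.1 in the Appendix.

## 2. Well-posedness of the relaxed problem

### 2.1. The state equation

For $w\in L^\infty(Q)$, let $S_wf$ be the weak solution of $\partial_tz-\Delta z-wz=f$ with the boundary and initial conditions of (1.2). The operator $S:=S_0$ is compact in $L^2(Q)$. We need three classical facts. The letters $c,C$ denote positive constants.

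If $0\le w\le\theta$, the comparison principle gives

$$0\le Sf\le S_wf\le e^{\theta T}Sf\quad\text{for }f\ge0,\qquad\|S_wf\|_{L^\infty(Q)}\le Te^{\theta T}\|f\|_{L^\infty(Q)}.\tag{2.1}$$

The Neumann heat kernel $K$ satisfies, for $0<t\le T$,

$$\int_\Omega K(x,x',t)\,dx=1,\qquad 0\le K(x,x',t)\le Ct^{-N/2}e^{-c|x-x'|^2/t},\tag{2.2}$$

see [5, Section 3.2].

Finally, let $A'\Subset A\Subset Q$ be open and $2\le r<\infty$. Then $z=S_wf$ obeys the interior estimate

$$\|z\|_{W^{2,1}_r(A')}\le C\big(\|f\|_{L^r(A)}+\|z\|_{L^1(A)}\big),\tag{2.3}$$

and so does $z=S_w^*f$; see [9, Chapters III and IV]. By embedding, the right-hand side also bounds a Hölder norm of $z$ on $A'$ if $r>N/2+1$, and $\|\nabla z\|_{L^\infty(A')}$ if $r>N+2$.

Let $U_{ad}$ be the set of controls satisfying (1.3)–(1.4) with $y=Su$. It is convex and closed, and it contains $0$. For $u\in U_{ad}$ we have $u_c\le\partial_ty-\Delta y-\theta y\le u_d$. Comparison shows, as in [2], that $U_{ad}$ is bounded in $L^\infty(Q)$. For $\theta>0$, it gives

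$$u_ce^{\theta t}\le u_c+\theta y\le u\le u_d+\theta y\le u_de^{\theta t}.\tag{2.4}$$

### 2.2. Relaxation

For $y\in\mathbb R$, let $I(y)$ be the compact, possibly empty interval of all numbers $u$ that satisfy (1.3)–(1.4). Define

$$G(y,u)=\min\big\{(1-m)g(a)+mg(b):\ a,b\in I(y),\ a\le b,\ 0\le m\le1,\ (1-m)a+mb=u\big\},\tag{2.5}$$

with $\min\emptyset=\infty$. By Carathéodory's theorem, $G(y,\cdot)$ is the convex envelope of $g$ on $I(y)$. The map $I$ is locally bounded and has a closed graph. Hence the minimum is attained and $G$ is lower semicontinuous. The relaxed problem is

$$\min_{u\in U_{ad}}F(u):=\frac12\|Su-y_Q\|_{L^2(Q)}^2+\iint_QG(Su,u).\tag{R}$$

Clearly $F\le J$ on $U_{ad}$.

**Lemma 2.1.** *Problem (R) has a solution.*

*Proof.* The integrand $G$ is nonnegative, lower semicontinuous, and convex in $u$. By Ioffe's theorem [7], its integral is sequentially lower semicontinuous under strong convergence of $y$ and weak convergence of $u$ in $L^2$. Since $S$ is compact and $U_{ad}$ is weakly compact, the direct method applies. $\square$

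Let $\bar u$ solve (R), and put $\bar y=S\bar u$. By (2.3), $\bar y$ is continuous in $Q$. A *representation* of $\bar u$ is a triple $(a,b,m)$ of measurable functions that attains the minimum in (2.5) for $(\bar y,\bar u)$ almost everywhere. One exists by measurable selection [13, Theorem 14.37]. Where $a<b$, let $l$ be the affine function that agrees with $g$ at $a$ and $b$, and let

$$\chi=\frac{g(b)-g(a)}{b-a}$$

be its slope. We set

$$E=\{(x,t)\in Q:\ G(\bar y,\bar u)<g(\bar u)\}.$$

If $|E|=0$, then $J(\bar u)=F(\bar u)\le F(u)\le J(u)$ for all $u\in U_{ad}$, so $\bar u$ solves (P).

For $\theta>0$, we also introduce the finite set of critical levels

$$Y=\big\{y\in\mathbb R:\ u_c+\theta y\ \text{ or }\ u_d+\theta y\ \text{ belongs to }Z\cup\{u_a,u_b\}\big\}.$$

**Lemma 2.2.** *Let $\theta>0$. Almost everywhere in $E$, we have $\bar y\notin Y$, $a<\bar u<b$, $l(\bar u)<g(\bar u)$, and $l\le g$ on $I(\bar y)$. In particular,*

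$$g'(a)\ge\chi\ \text{ if }a\notin Z,\qquad g'(b)\le\chi\ \text{ if }b\notin Z.\tag{2.6}$$

*Proof.* Since $\bar y\in W^{2,1}_{2,\rm loc}(Q)$, the function $\bar u=\partial_t\bar y-\Delta\bar y$ vanishes a.e. on each level set of $\bar y$. There $g(\bar u)=0\le G(\bar y,\bar u)$. Hence $\bar y\notin Y$ a.e. in $E$.

In $E$, the strict inequality forces $a<b$ and $0<m<1$. The convex function $G(\bar y,\cdot)-l$ is nonpositive at $a$ and $b$ and vanishes at the interior point $\bar u$. It therefore vanishes on $[a,b]$ and is nonnegative on $I(\bar y)$. Since $G(\bar y,\cdot)\le g$ on $I(\bar y)$, the claims follow. $\square$

The next estimate takes the place of a multiplier rule.

**Lemma 2.3 (Exact penalty).** *Let $a,b\in L^\infty(Q)$, let $m:Q\to[0,1]$ be measurable, and put $y=S((1-m)a+mb)$. Suppose that $a$ and $b$ satisfy (1.3) and violate (1.4) by at most $\varepsilon\ge0$. Then, with $u_*=\min\{u_d,|u_c|\}$,*

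$$F(\bar u)\le\frac12\|y-y_Q\|_{L^2(Q)}^2+\iint_Q\big((1-m)g(a)+mg(b)\big)+\frac{\varepsilon}{2u_*}\|y_Q\|_{L^2(Q)}^2.$$

*Proof.* For $\lambda=u_*/(u_*+\varepsilon)$, both $\lambda a$ and $\lambda b$ lie in $I(\lambda y)$. Thus $\lambda((1-m)a+mb)$ is feasible. We compare $\bar u$ with this control and use $g(\lambda s)\le g(s)$, the bound $1-\lambda\le\varepsilon/u_*$, and the convexity inequality $\|\lambda y-y_Q\|^2\le\lambda\|y-y_Q\|^2+(1-\lambda)\|y_Q\|^2$. $\square$

## 3. Existence and sparsity of optimal controls

### 3.1. A tangency condition

Our existence results rest on the following theorem. We prove it in Section 4.2, without using the rest of the present section.

**Theorem 3.1 (Tangency).** *Let $\theta>0$, and let $(a,b,m)$ represent a solution $\bar u$ of (R). Then, almost everywhere in $E$,*

$$a=u_c+\theta\bar y\ \Rightarrow\ g'(a)=\chi,\qquad\quad b=u_d+\theta\bar y\ \Rightarrow\ g'(b)=\chi.$$

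Call an interval $[a,b]$ a *double tangent* of $g$ if its chord $l$ has the following two properties. On $[a,b]$, we have $l\le g$ and $l\not\equiv g$. At each endpoint, either $g'=l'$, or $l\le g$ holds in a neighborhood.

**Corollary 3.2.** *Let $\theta>0$, $u_a=-\infty$ and $u_b=\infty$. If $g$ has no double tangent of length at most $u_d-u_c$, then (P) is solvable for all $T>0$ and $y_Q\in L^2(Q)$.*

*Proof.* By Lemma 2.2 and Theorem 3.1, $[a,b]\subset I(\bar y)$ is a double tangent at almost every point of $E$. Hence $|E|=0$. $\square$

This covers every $g$ as in Assumption 1.1 that is concave on both half-lines, such as $g(s)=\min\{|s|,1\}$. Indeed, a nontrivial chord below such a graph lies over one half-line and crosses the graph at its outer endpoint.

### 3.2. The existence criterion

For the rest of Section 3, let $g$ be a sparsity cost and $\pi(s)=g(s)/s$.

**Lemma 3.3.** *We have $s_0>0$, $\pi'<0$ on $(0,s_0)$, and $\pi'\ge0$ on $[s_0,\infty)$. Consequently, for real numbers $\sigma\in(0,s_0]$ and $\lambda\in[0,1]$,*

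$$\min\{s,s_0\}\le\sigma\quad\Rightarrow\quad g(s)\ge\lambda\,\pi(\sigma)\,s.\tag{3.1}$$

*Proof.* Put $f(s)=g(s)-sg'(s)=-s^2\pi'(s)$, so that $f'=-sg''$. There is $s_1\in[0,\infty]$ with $g''<0$ on $(0,s_1)$ and $g''\ge0$ on $(s_1,\infty)$. If $s_1>0$, strict concavity gives $f>g(0+)\ge0$ on $(0,s_1)$. If $s_1=0$, then $f(0+)=g(0+)$, which is positive because $g$ is not convex. Since $f$ is nonincreasing on $(s_1,\infty)$, the statements on $\pi'$ follow.

Inequality (3.1) is trivial for $s\le0$. For $s>0$, we have $\pi(s)\ge\pi(\min\{s,s_0\})\ge\pi(\sigma)$. $\square$

The next lemma produces targets for which no solution exists.

**Lemma 3.4.** *Let $\Lambda$ be Lipschitz and nonincreasing on $[0,T]$ with $\Lambda(T)=0$. Let $\varphi$ be locally Lipschitz and nondecreasing on $\mathbb R$. Assume that*

$$g(u)\ge\Lambda(t)\,\varphi(Su)\,u\quad\text{a.e. in }Q,\quad\text{for all }u\in U_{ad}.\tag{3.2}$$

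*Let $u_j\in U_{ad}$ be independent of $x$, satisfy (3.2) with equality, and converge weakly to $\hat u$. If (3.2) is strict for $\hat u$ on a set of positive measure, then (P) has no solution for $y_Q=\hat y-\Lambda'\varphi(\hat y)$, where $\hat y=S\hat u$.*

*Proof.* Let $\Phi'=\varphi$ and $\Phi(0)=0$. Testing (1.2) with $\Lambda\varphi(y)$ gives

$$\iint_Q\Lambda\varphi(y)u=-\iint_Q\Lambda'\Phi(y)+\iint_Q\Lambda\,\nabla\varphi(y)\cdot\nabla y.$$

The last integral is nonnegative, and it vanishes if $u$ is independent of $x$. Therefore

$$J(u)\ge\Psi(y):=\iint_Q\Big(\frac12|y-y_Q|^2-\Lambda'\Phi(y)\Big)\qquad\text{for all }u\in U_{ad}.$$

The functional $\Psi$ is strictly convex, and by the choice of $y_Q$ its minimizer is $\hat y$. Moreover, $J(u_j)=\Psi(Su_j)\to\Psi(\hat y)$. A solution of (P) would thus have the value $\Psi(\hat y)$ and the state $\hat y$, so it would equal $\hat u$. But $J(\hat u)>\Psi(\hat y)$. $\square$

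**Theorem 3.5 (Existence criterion).** *Let $g$ be a sparsity cost.*

*(i) If (1.6) holds, then (P) is solvable for every $y_Q\in L^2(Q)$. Problems (P) and (R) have the same solutions and the same optimal value.*

*(ii) If (1.6) fails, then there is a bounded target, independent of $x$, for which (P) has no solution.*

*Proof.* (i) Let $\bar u$ solve (R). It suffices to show $|E|=0$. Suppose otherwise, and take a point of $E$ at which Lemma 2.2, Theorem 3.1 and (2.4) apply.

The case $a<0<b$ is impossible, since it gives $l(0)>0=g(0)$. The case $b\le0$ requires $u_a<0$, and the substitution $u\mapsto-u$ reduces it to the case $a\ge0$. Two cases remain.

*Case 1: $a>0$.* The function $g'-\chi$ is convex on $[a,b]$ and nonpositive at $b$. If it vanished at $a$, it would be nonpositive on $[a,b]$, contrary to $g(\bar u)>l(\bar u)$. By (2.6), we conclude $g'(a)>\chi$. Since $l\le g$ on $I(\bar y)$, the point $a$ is the left endpoint of $I(\bar y)$. As $u_a\le0<a$, this means $a=u_c+\theta\bar y$, which contradicts Theorem 3.1.

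*Case 2: $a=0$.* Then $u_c+\theta\bar y\le0$, and the inequality is strict because $\bar y\notin Y$. By (2.4) and (1.6),

$$\beta:=u_d+\theta\bar y<\min\{u_d-u_c,\ u_de^{\theta T}\}\le\min\{u_b,s_0\}.\tag{3.3}$$

Thus $\beta$ is the right endpoint of $I(\bar y)$, and $l\le g$ says that $b$ minimizes $\pi$ on $(0,\beta]$. Lemma 3.3 yields $b=\beta$ and $g'(b)<\pi(b)=\chi$. This again contradicts Theorem 3.1.

(ii) We apply Lemma 3.4. Given $0\le t_0<t_1<T$, let $\lambda(t)$ equal $1$ on $[0,t_1]$ and decrease linearly to $\lambda(T)=0$. Let $m_j(t)\in\{0,1\}$ vanish outside $(t_0,t_1)$ and converge weakly to $1/2$ on this interval.

*Case 1: $\theta\le0$.* Fix $y_1>0$ with $u_d+\theta y_1>0$. Take $t_0=0$ and $t_1\le y_1/u_d$, and put

$$\sigma(y)=\min\{u_b,\ s_0,\ u_d+\theta\min\{y,y_1\}\},\qquad\varphi=\pi\circ\sigma,\qquad\Lambda=\lambda.$$

The function $\sigma$ is positive and nonincreasing, so $\varphi$ is nondecreasing. Inequality (3.2) follows from (3.1).

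Solve $y_j'=m_j\sigma(y_j)$, $y_j(0)=0$. Then $0\le y_j\le y_1$, so $u_j=y_j'$ is feasible and gives equality in (3.2). A subsequence converges weakly to a control with $\hat u=\sigma(\hat y)/2$ on $(0,t_1)$. There (3.2) is strict by Lemma 3.3.

*Case 2: $\theta>0$ and the second line of (1.6) fails.* Then

$$\sigma_*:=\min\{u_b,s_0\}<\min\{u_d-u_c,\ u_de^{\theta T}\}.$$

Let $t_0\in[0,T)$ be defined by $u_de^{\theta t_0}=\max\{u_d,\sigma_*\}$, and put

$$\varphi=1,\qquad\Lambda(t)=\lambda(t)\,\pi\big(\min\{\sigma_*,u_de^{\theta t}\}\big).$$

Then $\Lambda$ is nonincreasing, and (3.2) follows from (2.4) and (3.1).

Define $u_j=u_de^{\theta t}$ for $t<t_0$ and $u_j=\sigma_*m_j$ for $t>t_0$. Before $t_0$, we have $u_j=u_d+\theta y_j\le\sigma_*$. At $t_0$, we have $u_d+\theta y_j\ge\sigma_*$ and $u_c+\theta y_j<0$. Hence all $u_j$ are feasible if $t_1$ is close to $t_0$, and they give equality in (3.2). Their weak limit equals $\sigma_*/2$ on $(t_0,t_1)$, where (3.2) is strict.

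If $\theta>0$ and the third line of (1.6) fails, we replace $u$ by $-u$ and are in Case 2. $\square$

**Remark 3.6.** For $u_a<0$, condition (1.6) holds for all $T$ exactly if $\theta>0$ and

$$u_d-u_c\le\min\{|u_a|,u_b,s_0\}.$$

The constraints of [2] are obtained by taking $\theta=1$, a finite $u_a<0$, and $u_c$ so negative that its constraint is redundant. The third line of (1.6) then fails. For the bottleneck constraints $0\le u\le\min\{u_b,u_d+y\}$, the criterion reads $u_de^T\le\min\{u_b,s_0\}$.

### 3.3. Sparsity of the optimal controls

For a solution $\bar u$ of (P), consider the open set

$$Q_0=\{(x,t)\in Q:\ u_c+\theta\bar y<0<u_d+\theta\bar y\}.$$

Outside $Q_0$, the support is determined by the state. Indeed, $\bar u=0$ a.e. on the level sets of $\bar y$ where a mixed bound vanishes, while $\bar u\neq0$ where both mixed bounds have the same sign.

**Theorem 3.7 (Sparsity).** *Let $g$ be a sparsity cost and let (1.6) hold.*

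*(i) Every solution of (P) satisfies $\bar u\in\{u_c+\theta\bar y,\ 0,\ u_d+\theta\bar y\}$ a.e. in $Q_0$.*

*(ii) Every minimizing sequence of (P) has a subsequence that converges to a solution $\bar u$ weakly in $L^2(Q)$ and strongly in $L^2(Q_0)$.*

*(iii) Assume in addition $y_Q\in L^q(Q)$ with $q>N/2+1$. Let $\bar u$ solve (P), let $A\subset Q_0$ be compact, and let $0<s<1$. Then there is $C$ such that, for all sufficiently small $(h,\tau)\in\mathbb R^N\times\mathbb R$,*

$$\iint_A\big|\operatorname{sign}\bar u(x+h,t+\tau)-\operatorname{sign}\bar u(x,t)\big|\,dx\,dt\le C\big(|h|^2+|\tau|\big)^{s/2}.\tag{3.4}$$

*Proof.* (i) By Theorem 3.5, $G(\bar y,\bar u)=g(\bar u)$ a.e. Inequality (3.3) holds throughout $Q_0$. If $0<\bar u<\beta$, then $G(\bar y,\bar u)\le\pi(\beta)\bar u<g(\bar u)$. This can therefore happen only on a null set. Negative values are treated in the same way.

(ii) Let $u_j\rightharpoonup\bar u$ be a minimizing subsequence. As in Lemma 2.1, $\bar u$ solves (R), hence (P), and $\iint_Qg(u_j)\to\iint_Qg(\bar u)$.

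On $\{\bar u=u_d+\theta\bar y\}$, the nonnegative functions $u_d+\theta Su_j-u_j$ tend weakly to zero, hence also in $L^1$. The same argument applies to the lower mixed bound. Ioffe's theorem on $\{\bar u\ne0\}$ gives

$$\liminf_{j\to\infty}\iint_{\{\bar u\ne0\}}g(u_j)\ge\iint_Qg(\bar u).$$

So $g(u_j)\to0$ in $L^1(\{\bar u=0\})$, and $u_j\to0$ in measure on this set. The claim follows from (i) and the boundedness of $U_{ad}$.

Part (iii) is proved in Section 4.3. $\square$

Part (i) is a generalized bang-bang principle in the spirit of Tröltzsch [14], and it requires no hypothesis on a switching function. In (3.4), the limiting exponent $s=1$ would give locally finite spatial perimeter. We do not claim it.

## 4. Local perturbations of a relaxed solution

### 4.1. A second order inequality

Let $\theta>0$, and let $(a,b,m)$ represent a solution $\bar u$ of (R). Fix $X_0\in Q$ with $\bar y(X_0)\notin Y$, and put

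$$\alpha_0=u_c+\theta\bar y(X_0),\qquad\beta_0=u_d+\theta\bar y(X_0).$$

Choose $\eta>0$ such that $\alpha_0$ and $\beta_0$ have distance greater than $4\eta$ from $Z\cup\{u_a,u_b\}$.

Let $D\subset\mathbb R^{N+1}$ be an open axis-parallel cube with center $X_0$ and edge length at most $2$. We write $D_s$ for its concentric dilation by the factor $s$. We take $D$ so small that $\overline{D_2}\subset Q$ and $\theta|\bar y-\bar y(X_0)|\le\eta$ in $D$.

Within $D$, control values near a mixed bound will follow the state. All other values will be kept fixed. Let $\omega_a$ be the indicator of the set of points of $D$ at which $\operatorname{dist}(a,\{\alpha_0,\beta_0\})\le2\eta$, and define $\omega_b$ likewise. Products such as $\omega_ag'(a)$ are read as zero where $\omega_a=0$. Set

$$w=\theta\big((1-m)\omega_a+m\omega_b\big),\qquad e=\bar y-y_Q+\theta\big((1-m)\omega_ag'(a)+m\omega_bg'(b)\big),$$

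and, where $a<b$,

$$\gamma=\theta\,\frac{\omega_a\,(g'(a)-\chi)+\omega_b\,(\chi-g'(b))}{b-a}.\tag{4.1}$$

Note that $0\le w\le\theta$ and that $e+y_Q$ is bounded.

**Lemma 4.1.** *For every $\sigma>0$ there are $c_0\in(0,1]$ and $M\ge1$ with the following property. Let $k$ be measurable, vanish outside $D\cap\{b-a\ge\sigma\}$, and satisfy $-c_0m\le k\le c_0(1-m)$. Then $z=S_wk$ obeys*

$$\iint_Q\gamma kz\le\iint_Q(ez+\chi k)+M\Big(\|z\|_{L^2(Q)}^2+\|z\|_{L^\infty(Q\setminus D)}\Big).\tag{4.2}$$

*Proof.* By (2.1), we can choose $c_0\le\sigma/2$ so small that $\theta|z|\le\min\{\eta,\sigma/2\}$. Define

$$a_z=a+\theta\omega_az,\qquad b_z=b+\theta\omega_bz,\qquad m_z=m+\frac{k}{b_z-a_z},$$

with $m_z=m$ where $k=0$. Where $k\neq0$, we have $b_z-a_z\ge\sigma/2$. Hence $0\le m_z\le1$. Moreover,

$$(1-m_z)a_z+m_zb_z=\bar u+wz+k,$$

and the state of this control is $\bar y+z$.

We check the constraints for $a_z$; the argument for $b_z$ is the same.

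- If $\omega_a=1$, then $a_z-\theta(\bar y+z)=a-\theta\bar y$, so (1.4) holds. So does (1.3), since $a$ has distance greater than $2\eta$ from $u_a$ and $u_b$.
- At points of $D$ with $\omega_a=0$, we have $a_z=a\in(\alpha_0+2\eta,\beta_0-2\eta)$. The new mixed bounds lie within $2\eta$ of $\alpha_0$ and $\beta_0$, so both constraints hold.
- Outside $D$, we have $a_z=a$. Thus (1.3) holds, and (1.4) is violated by at most $\theta\|z\|_{L^\infty(Q\setminus D)}$.

The new control cost is

$$(1-m_z)g(a_z)+m_zg(b_z)=(1-m)g(a_z)+mg(b_z)+k\,\frac{g(b_z)-g(a_z)}{b_z-a_z}.$$

The values that move stay within $3\eta$ of $\{\alpha_0,\beta_0\}$, where $g'$ and $g''$ are bounded. Taylor's formula gives, with uniform remainders,

$$g(a_z)=g(a)+\theta\omega_ag'(a)z+O(z^2),$$

the analogous formula for $b_z$, and, where $k\ne0$,

$$\frac{g(b_z)-g(a_z)}{b_z-a_z}=\chi-\gamma z+O(z^2).$$

We insert these expansions in Lemma 2.3, with $\varepsilon=\theta\|z\|_{L^\infty(Q\setminus D)}$, and expand the tracking term. The terms of order zero add up to $F(\bar u)$, and (4.2) remains. $\square$

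### 4.2. Proof of the tangency condition

*Proof of Theorem 3.1.* Suppose that the assertion is false. By Lemma 2.2, there is a set $E'\subset E\cap\{\bar y\notin Y\}$ of positive measure, at each point of which

$$a=u_c+\theta\bar y\ \text{ and }\ g'(a)>\chi,\qquad\text{or}\qquad b=u_d+\theta\bar y\ \text{ and }\ g'(b)<\chi.$$

Let $X_0\in E'$ be a density point, and choose $D$ as in Section 4.1. By (2.6), both terms in the numerator of (4.1) are nonnegative a.e. in $E'\cap D$. At least one of them is positive there. Hence there are $\sigma\in(0,1)$ and a set $A\subset E'\cap D_{1/4}$ of positive measure on which

$$b-a\ge\sigma,\qquad\sigma\le m\le1-\sigma,\qquad\sigma\le\gamma\le1/\sigma.$$

Take $c_0$ and $M$ from Lemma 4.1, where we may assume $M\ge1/\sigma$. Put $d=c_0\sigma\mathbf 1_A$. If $|k|\le d$, the lemma applies to both $k$ and $-k$. Adding the two inequalities cancels the linear terms and gives

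$$\iint_Q\gamma kz\le M\Big(\|z\|_{L^2(Q)}^2+\|z\|_{L^\infty(Q\setminus D)}\Big)\qquad\text{whenever }|k|\le d.$$

This contradicts Theorem 5.1. $\square$

### 4.3. Regularity of the support

*Proof of Theorem 3.7 (iii).* We may assume $q\ge2$. It suffices to prove (3.4) near a given point $X_0\in Q_0$. By (3.3) and, for $u_a<0$, its counterpart for the lower bound, we have $\bar y(X_0)\notin Y$. Choose $\eta$ and $D$ as in Section 4.1, with $\beta_0+\eta<s_0$.

Write $\beta=u_d+\theta\bar y$. By part (i), the following is a representation of $\bar u$:

$$(a,b,m)=\begin{cases}(0,\ \beta,\ \mathbf 1_{\{\bar u>0\}})&\text{in }D\cap\{\bar u\ge0\},\\ (\bar u,\ 0,\ 0)&\text{in }D\cap\{\bar u<0\},\\ (\bar u,\ \bar u,\ 0)&\text{outside }D.\end{cases}$$

In $D$ we have $b-a\ge\eta$, so we use Lemma 4.1 with $\sigma=\eta$. There is $c_1>0$ such that $\chi\ge c_1$ in $D\cap\{\bar u\ge0\}$ and $\chi\le-c_1$ in $D\cap\{\bar u<0\}$.

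*Step 1: $\bar u$ does not change sign near $X_0$.* Otherwise, there are sets $A_j^\pm\subset\{\pm\bar u>0\}\cap D_{1/4}$ of positive measure that shrink to $X_0$. Put

$$k_j=\frac{\mathbf 1_{A_j^-}}{|A_j^-|}-\frac{\mathbf 1_{A_j^+}}{|A_j^+|},\qquad z_j=S_wk_j.$$

We apply (4.2) to $\lambda k_j$, divide by $\lambda$, and let $\lambda\downarrow0$. With (5.2) from the Appendix, this gives

$$2c_1\le\iint_Qez_j+C\|z_j\|_{L^1(Q)}.\tag{4.3}$$

By (2.3), the functions $S_w^*f$ with $\|f\|_{L^q(Q)}\le1$ are equicontinuous at $X_0$. Since $\iint fz_j=\iint k_jS_w^*f$, it follows that $z_j\to0$ in $L^{q/(q-1)}(Q)$. As $e\in L^q(Q)$, this contradicts (4.3).

By symmetry, we may assume $\bar u\ge0$ in an open neighborhood $V\subset D_{1/4}$ of $X_0$. There

$$m=\operatorname{sign}\bar u,\qquad\chi=\pi(\beta),\qquad\gamma=-\theta\pi'(\beta).$$

By Lemma 3.3, we can enlarge $M$ so that $1/M\le\gamma\le M$ in $V$.

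*Step 2: second differences.* Let $\zeta\in C_c^\infty(V)$ satisfy $0\le\zeta\le c_0/4$, with $\zeta=c_0/4$ near $X_0$. For small $H=(h,\tau)$, put $[H]=|h|^2+|\tau|$ and

$$\delta_H^2f=f(\cdot+H)+f(\cdot-H)-2f,\qquad k_H=\zeta\,\delta_H^2m,\qquad z_H=S_wk_H.$$

Then $k_H\ge0$ where $m=0$, and $k_H\le0$ where $m=1$. Moreover,

$$\zeta\,|m(\cdot+H)-m|\le|k_H|\le c_0/2.\tag{4.4}$$

For $f\in W^{2,1}_2(V)$,

$$\Big|\iint fk_H\Big|=\Big|\iint m\,\delta_H^2(\zeta f)\Big|\le C[H]\,\|f\|_{W^{2,1}_2(V)}.$$

We use this with $f=\chi$, which is a $C^2$ function of $\bar y\in W^{2,1}_4(V)$. We also use it with $f=S_w^*v$ for arbitrary $v\in L^2(Q)$. Together with (2.3) and (5.2), this yields

$$\Big|\iint\chi k_H\Big|+\|z_H\|_{L^2(Q)}+\|z_H\|_{L^\infty(Q\setminus D)}\le C[H].\tag{4.5}$$

*Step 3: conclusion.* Define $\varepsilon>0$ by $s=2/(2+\varepsilon)$, and assume $k_H\ne0$. Apply Theorem 5.1 with $d=|k_H|$ and $\delta=\min\{\delta_0,\iint d\}$. Let $k$ and $z=S_wk$ be the functions it provides.

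Both $k_H+k$ and $k_H-k$ are admissible in Lemma 4.1. Averaging the two inequalities and using (4.5), we obtain

$$\iint_Q\gamma kz\le M\Big(\|z\|_{L^2(Q)}^2+\|z\|_{L^\infty(Q\setminus D)}\Big)+C[H].$$

By (5.1), $\delta^{2+\varepsilon}\le C[H]$. For small $H$ this forces $\delta<\delta_0$, so $\iint|k_H|\le C[H]^{s/2}$. Now (3.4) follows from (4.4). $\square$

## 5. Appendix – A localization theorem for the heat equation

This section is independent of the control problem. Let $D$ be an open axis-parallel cube of edge length at most $2$ with $\overline{D_2}\subset Q$, and let $w$ be measurable with $0\le w\le\theta$.

**Theorem 5.1 (Localization).** *For all $M\ge1$ and $\varepsilon>0$ there is $\delta_0>0$ with the following property. Let $0<\delta\le\delta_0$. Let $d:Q\to[0,1]$ be measurable, vanish outside $D_{1/4}$, and satisfy $\iint_Qd\ge\delta$. Let $\gamma$ be measurable with $1/M\le\gamma\le M$ on $\{d>0\}$. Then there is a measurable $k$ with $|k|\le d$ such that $z=S_wk$ satisfies*

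$$\iint_Q\gamma kz\ge M\Big(\|z\|_{L^2(Q)}^2+\|z\|_{L^\infty(Q\setminus D)}\Big)+\delta^{2+\varepsilon}.\tag{5.1}$$

The proof counts dimensions. By imposing $n$ linear conditions, we make $z$ smaller than any power of $1/n$ outside $D$. We then find $n+1$ sources on whose span the left-hand side of (5.1) loses only a fixed power of $n$.

### 5.1. Smallness outside the cube

The iteration in the next proof is a parabolic version of an argument of Bebendorf and Hackbusch [1].

**Lemma 5.2.** *Let $k\in L^\infty(Q)$ vanish outside $D_{1/4}$, and let $z=S_wk$. Then*

$$\|z\|_{L^\infty(Q\setminus D)}\le C\|z\|_{L^1(Q)}.\tag{5.2}$$

*Moreover, for each $n\ge1$ there are at most $n$ linear functionals on $L^2(Q)$, independent of $k$, whose vanishing at $z$ implies*

$$\|z\|_{L^\infty(Q\setminus D)}\le C_j\,n^{-j}\|z\|_{L^2(Q)}\qquad\text{for all }j\ge1.\tag{5.3}$$

*The constants do not depend on $k$ or $n$.*

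*Proof.* The shells

$$R_i=D_{1+1/(2i)}\setminus\overline{D_{1-1/(2i)}},\qquad i\ge1,$$

satisfy $R_{i+1}\Subset R_i$, and $k=0$ in $R_1$. Let $\zeta$ be smooth, with $\zeta=1$ outside $D$ and $\zeta=0$ in $D\setminus R_{i+1}$. Since $\zeta k=0$, we have

$$\zeta z=S_w\big[(\partial_t\zeta-\Delta\zeta)z-2\nabla\zeta\cdot\nabla z\big].$$

The source vanishes outside $R_{i+1}$. By (2.1), and by (2.3) with $r>N+2$,

$$\|z\|_{L^\infty(Q\setminus D)}\le C_i\|z\|_{L^1(R_i)}.\tag{5.4}$$

This proves (5.2).

Now divide $D_2$ into $\ell^{N+1}$ congruent cubes, where $\ell=\lfloor n^{1/(N+1)}\rfloor$. The functionals are the mean values over these cubes. Suppose that they vanish at $z$. If $\ell$ is large, depending on $i$, every cube that meets $R_{i+2}$ lies in $R_{i+1}$. Poincaré's inequality in the variables $(x,t)$ and (2.3) then give

$$\|z\|_{L^2(R_{i+2})}\le\frac C\ell\,\|(\nabla z,\partial_tz)\|_{L^2(R_{i+1})}\le\frac{C_i}\ell\,\|z\|_{L^2(R_i)}.$$

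After enlarging $C_i$, the inequality between the outer terms holds for all $\ell$. We iterate it $j(N+1)$ times and apply (5.4). $\square$

### 5.2. Construction of the perturbation

*Proof of Theorem 5.1.* We use the parabolic distance $\max\{|x-x'|_\infty,|t-t'|^{1/2}\}$ and its balls $B_r(X)$. The *mass* of a set is the integral of $d$ over it. Let $n\ge17$ be an integer, to be fixed at the end. The constants below do not depend on $n$, $d$, $\gamma$ or $\delta$.

*(i) Separated sets of equal mass.* Put

$$L=\sup\Big\{r^{-1/2}\iint_{B_r(X)\cap Q}d:\ X\in\mathbb R^{N+1},\ 0<r\le1\Big\}.$$

This number is finite because $d\le1$. Since $D$ lies in a ball of radius one, $L\ge\delta$. Choose a ball $B^*$ of radius $r\le1$ with mass at least $L\sqrt r/2$, and set

$$r_1=\frac r{16n^2},\qquad\rho=\frac r{n^5},\qquad\mu=\frac14L\sqrt r\;n^{-5(N+2)}.$$

A ball of radius $r_1$ has mass at most $L\sqrt r/(4n)$. After at most $n$ such balls have been removed, $B^*$ therefore still has mass at least $L\sqrt r/4$. Since $B^*$ is covered by $n^{5(N+2)}$ balls of radius $\rho$, one of these contains a subset of the remainder with mass exactly $\mu$.

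By induction, we obtain sets $A_i\subset B_\rho(X_i)\cap Q$, $i=1,\dots,n+1$, of mass $\mu$, such that $A_j$ avoids $B_{r_1}(X_i)$ for $i<j$. Their mutual distances are at least $r_1-\rho\ge n^2\rho$. Write $X_i=(x_i,t_i)$ and

$$k_i=d\,\mathbf 1_{A_i},\qquad z_i=S_wk_i,\qquad W_i=\iint_Qk_i\,Sk_i.$$

*(ii) Estimates for the single sources.* The energy identity and $k_i\,Sk_i\ge0$ give

$$\|Sk_i(t)\|_{L^2(\Omega)}^2\le2W_i\qquad\text{for all }t\in[0,T].\tag{5.5}$$

At the time $t=\min\{T,t_i+\rho^2\}$, the function $Sk_i(t)$ has integral $\mu$. By (2.2), at least half of this integral is located within distance $C\rho$ of $x_i$. The Cauchy–Schwarz inequality and (5.5) imply

$$W_i\ge c\,\mu^2\rho^{-N}.\tag{5.6}$$

By (2.2), the heat kernel is bounded by a constant times the parabolic distance to the power $-N$. With (2.1), we get for $i\ne j$

$$0\le\iint_Qk_iz_j\le C\mu^2(n^2\rho)^{-N}\le Cn^{-2}\sqrt{W_iW_j}.\tag{5.7}$$

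The function $Sk_i(t)$ vanishes for $t<t_i-\rho^2$. For $t\ge t_i+\rho^2+\rho$, estimates (2.2) and (5.6) give

$$\|Sk_i(t)\|_{L^2(\Omega)}^2\le\mu\,\|Sk_i(t)\|_{L^\infty(\Omega)}\le C\mu^2\rho^{-N/2}\le C\rho^{1/2}W_i.$$

The remaining time interval has length at most $3\rho$, and there we use (5.5). In view of (2.1),

$$\|z_i\|_{L^2(Q)}^2\le C\rho^{1/2}W_i\le Cn^{-2}W_i.\tag{5.8}$$

*(iii) Choice of $k$.* We have $n+1$ sources and at most $n$ functionals in Lemma 5.2. Hence there is $\xi\in\mathbb R^{n+1}$ with $\max_i|\xi_i|=1$ such that all these functionals vanish at $z=\sum_i\xi_iz_i$. The function $k=\sum_i\xi_ik_i$ satisfies $|k|\le d$ and $z=S_wk$.

Put $W=\sum_i\xi_i^2W_i$. From (5.6), $L\ge\delta$ and $r\rho^{-N}\ge1$, we obtain

$$W\ge c\,\delta^2n^{-10(N+2)}.$$

By (2.1), we have $\iint\gamma k_iz_i\ge W_i/M$. Estimates (5.7) and (5.8) and the Cauchy–Schwarz inequality now yield

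$$\iint_Q\gamma kz\ge\frac WM-\frac{CM}{n}W,\qquad\|z\|_{L^2(Q)}^2\le\frac CnW.$$

Since $|k|\le1$, we also have $\|z\|_{L^2(Q)}\le C$. Together with (5.3), it follows for all $n\ge n_0(M)$ that

$$\iint_Q\gamma kz-M\Big(\|z\|_{L^2(Q)}^2+\|z\|_{L^\infty(Q\setminus D)}\Big)\ge\frac{c}{M}\,\delta^2n^{-10(N+2)}-MC_j\,n^{-j}.$$

Finally, take $n=\lceil\delta^{-\varepsilon/(20(N+2))}\rceil$ and fix an integer $j\ge20(N+2)(2+\varepsilon)/\varepsilon$. The right-hand side is then at least $c'\delta^{2+\varepsilon/2}-C'\delta^{2+\varepsilon}$, with $c',C'>0$ independent of $\delta$. For sufficiently small $\delta$, we have $n\ge\max\{17,n_0(M)\}$ and this expression exceeds $\delta^{2+\varepsilon}$. $\square$
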